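# Growing the Training Graph Can Trap a Graph Neural Network at a Saddle: A Sharp Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be trained by gradient descent on random graphs of increasing size drawn from a graphon. Cerviño, Ruiz and Ribeiro showed that this makes the gradient of the graphon loss small. We show that, under their assumptions, the guarantee cannot be upgraded to local optimality. We construct a Lipschitz graphon and a two-parameter GNN whose graphon loss has only global minima and strict saddles as critical points. From a small random initialization, training directly on a large graph finds a nearly optimal point, while training on gradually growing graphs converges to a saddle. We then determine how fast the graphs must grow to prevent this. With step size $\eta$ and curvature bound $\Lambda$, the critical growth factor per step is $(1-\eta\Lambda)^{-2}$. With ReLU activations the limit need not even be stationary, although the graphon loss is a strongly convex quadratic.

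## I. Introduction

The parameters of a GNN can be used on graphs of any size, so training can begin on small graphs, where gradients are cheap, and move to larger ones later. Cerviño, Ruiz and Ribeiro [1] call this *learning by transference*. For graphs sampled from a graphon, they bound the distance between the gradients of the GNN and of its limit, the graphon neural network (WNN). They deduce that the WNN gradient becomes small, provided the graphs grow fast enough to keep the gradient error below the gradient norm.

The practical promise of the method is that it performs as well as training on the large graph. There is a natural route to such a theorem. Randomly initialized gradient descent avoids strict saddles [6], and the gradient error vanishes as the graph grows. One would therefore expect success at least when every critical point of the WNN loss is a global minimum or a strict saddle.

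In this paper we show that this expectation is false (Theorem 1), and we find the growth rate at which saddle avoidance is restored (Theorems 2 and 3).

**Theorem** (Critical growth rate, informal). *Let $\eta$ be the step size, and let $\Lambda$ bound the trace norm of the Hessians of the training losses. If the number of nodes is multiplied at each step by a fixed factor larger than*
$$(1-\eta\Lambda)^{-2},$$
*then strict saddles of the WNN loss are avoided almost surely, for every architecture. For each $\theta<1$ there is an instance on which all growth factors up to $(1-\theta\eta\Lambda)^{-2}$ lead an open set of initializations to a strict saddle.*

The cause is the variance of the sampled edges. Nodes that are identical for the WNN can have different variances, and the sampled loss detects this. It acquires a well of width $n^{-1/2}$ and depth $1/n$ beside the saddle. The slope of the well vanishes with $n$, but its curvature does not. A run that starts on a large graph is unlikely to meet the well. A run that starts on a small graph falls in while the well is wide, and follows it as it shrinks.

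The failure includes schedules that add a fixed number of nodes per epoch, as in the experiments of [1]. It can also occur while the growth condition of [1] holds. It is prevented by $C^2$ nonlinearities, or by random perturbations above the sharp scale $n^{-1/2}$. For the ReLU, even stationarity is lost (Theorem 4).

### A. Related Work

Convergence of GNN outputs to their limits is studied in [2], [3]. The training guarantee of [1] has a counterpart for local graph limits [4], and convergence of parameter gradients is proved for graph neural ODEs in [5]. These results do not determine which stationary point is selected.

Saddle avoidance is known for a fixed $C^2$ objective [6], for varying step sizes and other non-autonomous iterations [7], [8], and for stochastic approximation with sufficiently rich noise [9]. Theorem 2 uses the classical cone argument of stable manifold theory, and its parts (b) and (c) adapt these ideas. Known failures of saddle avoidance use an exceptional step size [10] or minibatch noise that does not diminish [11]. Here the step size can be arbitrarily small and the gradient error tends to zero uniformly.

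That a small approximation error can create local minima, and that randomization can remove them, is the subject of [12]. Artificial critical points of ReLU backpropagation, and their almost sure avoidance for a fixed objective, are studied in [13]. To our knowledge, the trap created by graph growth and its critical rate are new.

## II. Preliminary Definitions

### A. Graph and Graphon Neural Networks

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$, with shift operator $T_{\mathbf W}X(u)=\int_0^1\mathbf W(u,v)X(v)\,dv$. We sample as in [1]. Put $u_i=(i-1)/n$, let $\mathbf A$ be symmetric with independent entries $\mathbf A_{il}\sim\mathrm{Bernoulli}(\mathbf W(u_i,u_l))$ for $i\le l$, and set $\mathbf S_n=\mathbf A/n$. One graph is drawn for each $n$. The dependence between different sizes plays no role. Signals are sampled as $x_i=X(u_i)$ and $y_i=Y(u_i)$.

A GNN with parameters $\mathcal H=\{\mathbf H_{lk}\}\in\mathbb R^P$ composes finitely many layers
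$$\mathbf X_l=\rho\Big(\sum_{k=0}^{K-1}\mathbf S_n^k\mathbf X_{l-1}\mathbf H_{lk}\Big).$$
Its output is $\Phi(\mathbf x;\mathcal H,\mathbf S_n)$. Replacing $\mathbf S_n$ by $T_{\mathbf W}$ gives the WNN $\Phi(X;\mathcal H,\mathbf W)$. The graphon loss and the sampled loss are
$$R(\mathcal H)=\int_0^1\ell\big(Y(u),\Phi(X;\mathcal H,\mathbf W)(u)\big)du,\qquad R_n(\mathcal H)=\frac1n\sum_{i=1}^n\ell\big(y_i,[\Phi(\mathbf x;\mathcal H,\mathbf S_n)]_i\big),$$
averaged over a finite set of pairs $(X,Y)$.

### B. Learning by Transference

A *schedule* is a nondecreasing sequence of graph sizes $n_0,n_1,\dots$. The iteration is
$$\mathcal H_{k+1}=\mathcal H_k-\eta\nabla R_{n_k}(\mathcal H_k),\tag{1}$$
with $\mathcal H_0$ independent of the graphs. Our examples have one training pair, so the full-batch and single-sample versions of the algorithm in [1] coincide.

We work on a compact convex parameter set $\Omega$, under the following assumptions.

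- **AS1.** $\mathbf W$, $X$ and $Y$ are 1-Lipschitz.
- **AS2.** For $\mathcal H\in\Omega$, every filter polynomial is 1-Lipschitz and has modulus less than 1 on $[-1,1]$.
- **AS3.** $\rho$ and $\rho'$ are 1-Lipschitz, and $\rho(0)=0$.
- **AS4.** $\ell\ge0$ vanishes exactly on the diagonal, and $\ell$ and its partial derivatives are 1-Lipschitz in each variable.
- **AS5.** $\eta A<1$, where $A$ is a Lipschitz constant of $\nabla R_n$ on $\Omega$ for all graphs.

AS1–AS4 come from [1]. AS5 imposes its type of step size restriction on the sampled losses as well.

**Definition 1** (Strict saddle). A strict saddle is a critical point of $R$ in the interior of $\Omega$, near which $R$ is $C^2$, and at which $\nabla^2R$ has a negative eigenvalue.

**Definition 2** (Curvature bound). A number $\Lambda$ is a curvature bound if, almost surely, $\|\nabla^2R_n\|_*\le\Lambda$ almost everywhere in $\Omega$ for all large $n$. Here $\|\cdot\|_*$ is the trace norm.

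## III. Gradients on Sampled Graphs

### A. Gradient Approximation

We need a uniform form of the gradient estimate in [1]. It follows from standard operator norm arguments, as in [3], and is proved in Appendix A.

**Lemma 1.** *Under AS1–AS4 there is $C\ge1$ such that*
$$\sup_\Omega\|\nabla R_n-\nabla R\|\le Cn^{-1/2}\tag{2}$$
*holds with probability at least $1-4e^{-n}$, and also in expectation. If $\rho$ and $\ell$ are $C^2$, then $\sup_\Omega\|\nabla^2R_n-\nabla^2R\|\to0$ almost surely.*

AS3 allows $\rho''$ to jump, and then the Hessians need not converge uniformly. We now use this to build a well.

### B. Labels Hidden from the Graphon

Split $[0,1]$ into ten intervals $I_j^\pm$, $j=0,\dots,4$, of length $1/10$. On each, define the trapezoid
$$\tau_j^\pm(u)=\min\{1,\,40\operatorname{dist}(u,\mathbb R\setminus I_j^\pm)\}.$$
It equals 1 on the middle half of $I_j^\pm$. Let $b_j^\pm$ be the symmetric tent function with integral 1 supported on that middle half. Write
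$$\varphi_j=\tau_j^++\tau_j^-,\qquad \psi_j=\tau_j^+-\tau_j^-,\qquad c_q=\int(\tau_0^+)^q,$$
so that $c_2=1/15$ and $c_4=3/50$. For $0<\kappa\le1/100$ and $0<p_1\le p_2=1/100$, set
$$X=\kappa(\psi_0+\psi_1+\psi_2+\psi_3),\qquad \mathbf W(u,v)=V(u,v)+V(v,u),$$
$$V(u,v)=\big(p_1\varphi_1(u)+p_2\varphi_2(u)\big)\varphi_3(v)+p_2\big(\tau_4^+(u)\tau_3^+(v)+\tau_4^-(u)\tau_3^-(v)\big).$$
Since $\int\varphi_jX=0$ and $X$ vanishes on $I_4^\pm$,
$$T_{\mathbf W}X=\mu\psi_4,\qquad \mu=p_2c_2\kappa.$$
In particular, $X$ and $T_{\mathbf W}X$ are never both nonzero.

Fix $\delta\in(0,1/16]$. Put $\sigma_j^2=\int p_j\varphi_3^3(1-p_j\varphi_3)$ for $j=1,2$, and choose $p_1$ so small that $\sigma_1\le\delta\sigma_2$. Define
$$\omega=\delta\sigma_1,\qquad \gamma=\frac{\sigma_1}{\sigma_2}\Big(1-\delta^2\sqrt{\pi/2}\Big)\in(0,\delta),\qquad B=-(1-\gamma)b_0^++b_1^+-\gamma b_2^+ .$$
On the support of $B$ we have $(X,T_{\mathbf W}X)=(\kappa,0)$, and $\int B=0$. Thus $B$ is orthogonal to every function of these two features.

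The network has one layer and two taps $h=(h_0,h_1)$:
$$\Phi=\rho(h_0X+h_1T_{\mathbf W}X),\qquad \Omega=[-0.4,0.4]^2 .$$
The activation is the squared ReLU $\rho(z)=z_+^2/2$, and the loss is $\ell(y,z)=(y-z)^2/2$. To meet AS3 and AS4 globally, continue them along their tangents for $z>1$ and $|y-z|>1$. These ranges are never reached.

Given $0<a\le1/4$ and $0<\lambda\le10^{-5}\kappa^2$, put $\alpha=2c_4\kappa^4$, $\beta=c_4\mu^4/2$ and
$$Y=\frac{\alpha a^2}{\kappa^2}(b_0^++b_0^-)+\frac{\beta}{16\mu^2}(b_4^++b_4^-)+\frac{2\lambda}{\kappa^2}B .\tag{3}$$
Expanding $\ell(y,\rho(z))=y^2/2-yz_+^2/2+z_+^4/8$ and integrating gives
$$R(h)=\min R+\frac\alpha4(h_0^2-a^2)^2+\frac\beta4\Big(h_1^2-\frac1{16}\Big)^2.\tag{4}$$
This loss has four global minima $(\pm a,\pm1/4)$. Its other five critical points are strict saddles.

**Remark 1** (Validity of the assumptions). The trapezoids have slope 40 and the tents have slope 1600. The coefficients in (3) are below $10^{-4}$, so AS1 holds. AS2 holds because $|h_0|+|h_1|\le0.8$. Both features have modulus at most $\kappa$ on every graph, so $A\le2\kappa^2$ and AS5 holds for all $\eta\in(0,1]$. For the same reason, the Lipschitz and step size conditions on $\Phi$ in [1] hold for these $\eta$. The remaining assumption of [1] only asks that $n$ be large.

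### C. The Gradient near the Saddle

The labels $B$ do not affect $\nabla R$, but they do affect $\nabla R_n$. With $Z$ standard normal, define
$$G(t)=\frac2\omega\Big[(1-\gamma)(\omega t)_+-\mathbb E(\omega t+\sigma_1Z)_++\gamma\,\mathbb E(\omega t+\sigma_2Z)_+\Big].$$
The three coefficients sum to zero, so $G$ is even. For $t>0$,
$$G'(t)=2\,\mathbb P(Z>\delta t)-2\gamma\,\mathbb P(Z>\omega t/\sigma_2).$$
Together with the choice of $\gamma$, this yields
$$G(0)=-\delta,\qquad |G'|\le1,\qquad G'\ge1-2\delta\ \text{ on }(0,1],\qquad G'(t)\to0\ \text{ as }|t|\to\infty.\tag{5}$$
The next lemma, proved in Appendix B, describes the sampled gradient in the coordinate
$$t=\frac{\sqrt n\,h_0}{\omega|h_1|}.$$

**Lemma 2.** *For the instance (3) there are random numbers $\varepsilon_n$, tending to zero almost surely, such that for all $h\in\Omega$ with $h_1\ne0$,*
$$\partial_0R_n(h)=\frac{\lambda\omega|h_1|}{\sqrt n}\big(G(t)+e\big),\qquad |e|\le\frac\alpha\lambda(a^2+8h_0^2)|t|+\varepsilon_n(1+|t|),\tag{6}$$
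$$|\partial_1R_n(h)-\partial_1R(h)|\le\varepsilon_n\|h\|.\tag{7}$$
*Moreover, $\|\nabla^2R_n\|_*\le\lambda+3\kappa^4+\varepsilon_n$ almost everywhere in $\Omega$.*

## IV. Training on Growing Graphs

Write $\mathcal H_k=(h_{0,k},h_{1,k})$, and let $t_k$ be its coordinate at size $n_k$. By (6), iteration (1) becomes
$$t_{k+1}=q_k\big(t_k-\eta\lambda(G(t_k)+e_k)\big),\qquad q_k=\sqrt{\frac{n_{k+1}}{n_k}}\;\frac{|h_{1,k}|}{|h_{1,k+1}|}.\tag{8}$$
Growth expands $t$ through $q_k$, while the well contracts it. The following lemma says when the contraction wins.

**Lemma 3.** *Let $J=[-\delta/4,1]$. If $t_k\in J$, $|e_k|\le\delta/2$ and $0<q_k\le(1-(1-4\delta)\eta\lambda)^{-1}$, then $t_{k+1}\in J$.*

*Proof.* By (5), the map $t\mapsto t-\eta\lambda G(t)$ is increasing, $G(1)\ge1-3\delta$, and $G(-\delta/4)\le-3\delta/4$. Hence
$$-\tfrac\delta4(1-\eta\lambda)\le t_k-\eta\lambda(G(t_k)+e_k)\le1-(1-4\delta)\eta\lambda .$$
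Multiply by $q_k$. ∎

### A. Convergence to a Saddle

Our first main result compares growing with direct training from the same initialization.

**Theorem 1.** *There are an instance satisfying AS1–AS5, with graphon loss (4), and a constant $c>0$ with the following property. Fix $\eta\in(0,1]$ and $\xi\in(0,1)$. Take $n_0$ sufficiently large and then $r>0$ sufficiently small. Draw $\mathcal H_0$ uniformly from the disc of radius $r$ about the origin.*

*(i) With probability at least $1-\xi$, every schedule that starts at $n_0$ and obeys $n_{k+1}\le(1+c\eta)n_k$ gives*
$$R(\mathcal H_k)\ge\min R+c\quad\text{for all }k.$$
*If also $n_k\to\infty$, then $\mathcal H_k$ converges to one of the strict saddles $(0,\pm1/4)$.*

*(ii) As $N\to\infty$, with probability $1-O(N^{-1/2})$ the constant schedule $n_k\equiv N$ gives*
$$\limsup_kR(\mathcal H_k)\le\min R+O(1/N).$$

*Proof.* Take $\delta=1/16$, $\kappa=1/100$, $\lambda=\beta/250$ and $a^2=\delta\lambda/(144\alpha)$. Let $c=\min\{\lambda/2,\alpha a^4/8\}$.

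Choose $M\ge1$ so that $|h_{0,0}|\le M|h_{1,0}|$ with probability at least $1-\xi/2$. This does not depend on $r$. Choose $n_0$ so that $\omega/\sqrt{n_0}\le a/2$ and, with probability at least $1-\xi/2$,
$$\varepsilon_n\le\min\{\delta/16,\ \lambda/(20M)\}\quad\text{for all }n\ge n_0.$$
We prove (i) on the intersection of these events.

*One step.* Let $\bar h^2=1/16+\lambda/(10\beta)$. Call $h$ *admissible* if
$$|h_0|\le a/2,\qquad |h_0|\le M|h_1|,\qquad 0<|h_1|\le\bar h.$$
If $\mathcal H_k$ is admissible, Lemma 2 gives $|e_k|\le\frac\delta8(1+|t_k|)$ and
$$h_{1,k+1}=f_kh_{1,k},\qquad f_k=1+\eta\Big(\beta\big(\tfrac1{16}-h_{1,k}^2\big)+e_k'\Big),\qquad |e_k'|\le2M\varepsilon_{n_k}\le\frac\lambda{10}.\tag{9}$$
Thus $f_k\ge1-\eta\lambda/5$. The map $x\mapsto x(1+\eta\beta(\bar h^2-x^2))$ increases on $[0,\bar h]$ and fixes $\bar h$, so $0<|h_{1,k+1}|\le\bar h$. The schedule satisfies $\sqrt{n_{k+1}/n_k}\le1+\eta\lambda/4$, and therefore $q_k\le(1-\eta\lambda/2)^{-1}$.

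*Capture.* Suppose that $\mathcal H_k$ is admissible, $h_{1,k}^2\le\lambda/\beta$ and $t_k\notin J$. Then $f_k\ge1+14\eta\lambda$. Since $|t_k|>\delta/4$, (5) gives $|G(t_k)+e_k|\le6|t_k|$. Hence
$$|t_{k+1}|\le\frac{(1+\eta\lambda/4)(1+6\eta\lambda)}{1+14\eta\lambda}\,|t_k|\le\frac{|t_k|}{1+\eta\lambda}.\tag{10}$$
In particular, the ratio $|h_0|/|h_1|=\omega|t|/\sqrt n$ does not increase in this step.

We have $|t_0|\le M\sqrt{n_0}/\omega$. Choose $k_1$ with $(1+\eta\lambda)^{-k_1}M\sqrt{n_0}/\omega\le\delta/4$, and then $r$ with
$$2^{k_1}r\le\min\{a/2,\sqrt{\lambda/\beta}\}.$$
Since $\nabla R_n(0)=0$, AS5 gives $\|\mathcal H_k\|\le2^kr$ for $k\le k_1$. So (10) applies until $t_k$ enters $J$. This happens at an admissible point and at some time $k\le k_1$.

*Confinement.* If $\mathcal H_k$ is admissible and $t_k\in J$, Lemma 3 gives $t_{k+1}\in J$. Then
$$|h_{0,k+1}|\le\frac{\omega|h_{1,k+1}|}{\sqrt{n_{k+1}}}\le\frac a2|h_{1,k+1}|,$$
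so $\mathcal H_{k+1}$ is admissible. Consequently $|h_{0,k}|\le a/2$ for all $k$, and (4) gives $R(\mathcal H_k)-\min R\ge9\alpha a^4/64\ge c$.

If $n_k\to\infty$, then $h_{0,k}\to0$ and $e_k'\to0$. The sign of $h_{1,k}$ is constant. Fix a small interval around $1/4$. For large $k$, the factor $f_k$ is uniformly larger than 1 when $|h_{1,k}|$ is below this interval, and uniformly smaller than 1 when it is above. Since the unperturbed update is increasing, $|h_{1,k}|$ enters the interval and stays. Thus $|h_{1,k}|\to1/4$, which proves (i).

*Direct training.* On the event (2) for $n=N$, each coordinate follows gradient descent on its own double well in (4), with gradient error at most $CN^{-1/2}$. The unperturbed updates are increasing and all critical points are nondegenerate. For a large constant $D$, the derivative therefore exceeds twice the error in modulus at distance $DN^{-1/2}$ or more from the critical points.

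A coordinate that starts at least $DN^{-1/2}$ from zero thus moves monotonically into the $DN^{-1/2}$-neighborhood of a minimizer and stays there. Both coordinates start this way with probability $1-O(N^{-1/2})$. Now (4) gives (ii). ∎

Part (i) covers every schedule with bounded increments once $n_0$ is large. It also covers a schedule that stops at $N$ and trains on $\mathbf S_N$ forever. The two runs then share their initialization and their final graph, and their limiting losses differ by a constant independent of $N$.

### B. The Critical Growth Rate

The next result gives three ways to avoid saddles. It holds for any depth, width and number of taps, and is proved in Appendix C.

**Theorem 2.** *Assume AS1–AS5. Let $\mathcal H_0$ have a density, and let $n_k\to\infty$ be a deterministic schedule. In each of the following cases, the probability that the iterates remain in $\Omega$ and converge to a strict saddle is zero.*

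*(a) There is a curvature bound $\Lambda<1/\eta$ with $\limsup_k n_k(1-\eta\Lambda)^{2k}=\infty$.*

*(b) The functions $\rho$ and $\ell$ are $C^2$.*

*(c) A term $s_kU_k$ is added to (1), where the $U_k$ are independent and uniform in the unit ball, and the deterministic radii satisfy $\limsup_ks_k\sqrt{n_k}=\infty$.*

Theorem 1 shows that Lipschitz derivatives cannot replace $C^2$ in (b). We now show that the constant $\Lambda$ in (a) and the scale $n_k^{-1/2}$ in (c) are sharp.

**Theorem 3.** *For each $\theta\in[1/2,1)$ there are an instance satisfying AS1–AS5, with graphon loss (4), a curvature bound $\Lambda\in(0,1)$, and $c>0$ with the following property. For $\eta\in(0,1]$, $\xi\in(0,1)$ and all large $n_0$, there is a nonempty open set $\mathcal U\subset\Omega$ such that, with probability at least $1-\xi$:*

*(i) For every $\mathcal H_0\in\mathcal U$ and every unbounded schedule starting at $n_0$ with*
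$$n_{k+1}\le(1-\theta\eta\Lambda)^{-2}n_k,$$
*the iterates converge to the strict saddle $(0,1/4)$. This remains true if each step is perturbed by an arbitrary vector of norm at most $c\eta n_k^{-1/2}$.*

*(ii) If in addition $n_{k+1}\ge(1-\eta\Lambda/4)^{-2}n_k$, then the error bound in (2) satisfies $Cn_k^{-1/2}\le\frac14\|\nabla R(\mathcal H_k)\|$ at every step.*

*Proof.* Take $\delta=(1-\theta)/8$, $a=1/4$ and $\lambda=10^{-5}\kappa^2$, with $\kappa$ so small that $3\kappa^4\le\delta\lambda/16$. By Lemma 2, $\Lambda=(1+\delta)\lambda$ is a curvature bound. Both $\beta$ and $\alpha(a^2+8h_0^2)$ are at most $\delta\lambda/16$ on $\Omega$. Set
$$c=\delta\lambda\omega/20,\qquad \mathcal U=\{h:\ 0.3<h_1<0.35,\ \ 0<h_0<\omega h_1/\sqrt{n_0}\}.$$
Take $n_0$ so large that $2Cn_0^{-1/2}\le\beta/320$ and, with probability at least $1-\xi$, both (2) and $\varepsilon_n\le\delta/16$ hold for all $n\ge n_0$.

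Including the perturbation, the second coordinate follows gradient descent on (4) with gradient error at most $2Cn_k^{-1/2}\le\beta/320$. On $[0.2,0.35]$ its potential is strongly convex. The derivative is $-0.0045\beta$ at the left endpoint and $0.021\beta$ at the right. So this interval is invariant, $h_{1,k}\to1/4$, and
$$h_{1,k+1}/h_{1,k}\ge1-\eta\beta\ge1-\delta\eta\lambda.$$
It follows that
$$q_k\le\frac1{(1-\theta\eta\Lambda)(1-\delta\eta\lambda)}\le\frac1{1-(\theta+2\delta)\eta\lambda}\le\frac1{1-(1-4\delta)\eta\lambda}.$$
For $t_k\in J$, (6) gives $|e_k|\le\delta/4$. The perturbation adds at most $5c/(\lambda\omega)=\delta/4$ to this error. Lemma 3 therefore keeps $t_k$ in $J$ forever. Hence $h_{0,k}\to0$, proving (i).

For (ii), let $d_k=h_{1,k}-1/4$. We claim that $2Cn_k^{-1/2}\le\beta d_k/16$ for all $k$. This holds at $k=0$ because $d_0>1/20$. For $0<d_k\le0.1$,
$$\beta d_k/8\le\partial_1R(\mathcal H_k)\le\beta d_k/4.$$
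The claim at time $k$ thus gives $d_{k+1}\ge(1-\eta\beta)d_k$. Meanwhile
$$n_{k+1}^{-1/2}\le(1-\eta\Lambda/4)n_k^{-1/2}\le(1-\eta\beta)n_k^{-1/2}.$$
This proves the claim by induction, and (ii) follows from the lower bound on $\partial_1R$. ∎

The growth condition of [1, Theorem 2] asks that the expected gradient error plus $\epsilon$ be less than $\|\nabla R(\mathcal H_k)\|$. By (ii), a trapped run meets it for every $\epsilon>0$ as long as $\|\nabla R(\mathcal H_k)\|\ge2\epsilon$. Controlling the relative gradient error therefore does not prevent the trap.

A geometric schedule above the critical factor is safe, but it reaches $N$ nodes within $O(\log N/(\eta\Lambda))$ steps. Only logarithmically many of its steps are taken on smaller graphs.

### C. ReLU Activations

A remark in [1] lists the ReLU among the admissible activations, although its derivative is not Lipschitz. For the ReLU, the hidden labels contribute a gradient of constant order, which can stop the iterates at a nonstationary point. We allow variable step sizes $\eta_k$, as the algorithm in [1] does, and any convention $\rho'(0)\in[0,1]$. The proof is in Appendix D.

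**Theorem 4.** *There are a one-layer ReLU instance satisfying AS1, AS2 and AS4, and $c>0$, with the following properties. The graphon loss is a strongly convex quadratic on $\Omega$, with minimizer $(1/4,1/4)$. For $\xi\in(0,1)$ and large $n_0$, with probability at least $1-\xi$, the iterates converge to $(0,1/4)$ from every $\mathcal H_0\in[-0.4,0]\times[0.2,0.3]$ whenever*
$$n_k\to\infty,\qquad\sum_k\eta_k=\infty,\qquad c^{-1}\big(n_k^{-1/2}-n_{k+1}^{-1/2}\big)\le\eta_k\le c\,n_{k+1}^{-1/2}.\tag{11}$$

For large $n_0$, condition (11) holds for linear growth $n_k=n_0+Dk$ with $\eta_k=1/n_k$.

## V. Conclusions

Under the assumptions of [1], training on growing graphs does not guarantee local optimality, and it can lose a constant in performance against direct training. The critical growth factor for saddle avoidance is $(1-\eta\Lambda)^{-2}$ per step. Slower growth avoids strict saddles if the nonlinearities are $C^2$, or if the iterates are perturbed above the scale $n^{-1/2}$.

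The counterexamples are worst-case statements for the sampling model of [1]. They place a kink of the activation exactly at the limit point, and their constants are very small and not optimized. We make no claim about how often such traps occur in applications.

## Appendix A: Proof of Lemma 1

Identify vectors with step functions, and $\mathbf S_n$ with the integral operator $T_n$ whose step kernel has values $\mathbf A_{il}$. A symmetric $n\times n$ matrix with independent centered entries of modulus at most 1 on and above the diagonal has norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ [14, Corollary 4.4.8]. By AS1, on that event $\|T_n-T_{\mathbf W}\|_{L^2\to L^2}=O(n^{-1/2})$. The sampled signals are within $1/n$ of $X$ and $Y$.

By the chain rule, each entry of $\nabla R$ is the integral of a function built from $X$ and $Y$ by finitely many operations of two kinds:

1. applying $T_{\mathbf W}$;
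2. applying a pointwise map, namely a linear combination, a product, $\rho$, $\rho'$ or $\partial_2\ell$.

The pointwise maps are Lipschitz on bounded sets, uniformly over $\Omega$. The same operations, with $T_n$ and the sampled signals, produce $\nabla R_n$. Both operators have norm at most 1 on $L^2$ and on $L^\infty$. By induction, corresponding intermediate functions are uniformly bounded and differ by $O(n^{-1/2})$ in $L^2$. This proves (2). The gradients are bounded on all graphs, so the bound also holds in expectation.

In the $C^2$ case the Hessians have the same description, with continuous pointwise maps. On a compact set, such a map satisfies $|f(x)-f(x')|\le\varepsilon+C_\varepsilon|x-x'|$ for every $\varepsilon>0$. The same induction and the Borel–Cantelli lemma give uniform convergence. ∎

## Appendix B: Proof of Lemma 2

Let $m_i=[\mathbf S_n\mathbf x]_i$, $\mathbf v_i=(x_i,m_i)$ and $z_i=h\cdot\mathbf v_i$. Then
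$$\nabla R_n(h)=\frac1n\sum_i\Big(\tfrac12(z_i)_+^3-y_i(z_i)_+\Big)\mathbf v_i.\tag{12}$$
All $o(1)$ terms below are almost sure and uniform in $h$.

*Concentration.* By AS1, $\mathbb Em_i=T_{\mathbf W}X(u_i)+O(1/n)$. Hoeffding's inequality and Borel–Cantelli give, for all large $n$,
$$\max_i|m_i-T_{\mathbf W}X(u_i)|\le n^{-1/3}.\tag{13}$$

*Fluctuations on the support of $B$.* Put $w_i=\sqrt n\,m_i/\kappa$. Let $\nu_{j,n}$ be the measure that places mass $b_j^+(u_i)/n$ at $w_i$, for each $i$. Its total mass is $1+O(1/n)$. Nodes in $I_0^\pm$ are isolated, so $\nu_{0,n}$ is supported at zero.

For $j=1,2$ and $b_j^+(u_i)>0$,
$$w_i=n^{-1/2}\sum_l\mathbf A_{il}\psi_3(u_l),\qquad \mathbf A_{il}\sim\mathrm{Bernoulli}(p_j\varphi_3(u_l)).$$
These variables use disjoint sets of edges, so they are independent and identically distributed for each $j$. Their mean is $O(n^{-1/2})$, their variance tends to $\sigma_j^2$, and their fourth moments are bounded. By the central limit theorem their law tends to that of $\sigma_jZ$.

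If $|f(w)|\le1+|w|$, then $\int f\,d\nu_{j,n}$ has fourth central moment $O(n^{-2})$. Apply Borel–Cantelli to $f(w)=|w|$ and to the indicators of half-lines with rational endpoints. Almost surely, $\nu_{j,n}$ converges weakly to the law of $\sigma_jZ$, together with its first absolute moment.

It follows that the distribution functions converge uniformly, and that the normalized measures converge in the 1-Wasserstein distance. Test the latter against the 1-Lipschitz functions $w\mapsto(s\pm w)_+-s_+$. Uniformly in $s\in\mathbb R$, we obtain
$$\int(s\pm w)_+\,d\nu_{j,n}(w)=\mathbb E(s+\sigma_jZ)_++o(1)(1+|s|),\tag{14}$$
$$\nu_{j,n}\{w:s\pm w>0\}=\mathbb P(s+\sigma_jZ>0)+o(1).\tag{15}$$
Equation (15) also holds with $\ge$ in place of $>$.

*Proof of (6).* On the support of $B$ we have $x_i=\kappa$ and
$$z_i=\frac{\kappa|h_1|}{\sqrt n}\big(\omega t+\operatorname{sgn}(h_1)w_i\big).$$
By (14), the labels $2\lambda B/\kappa^2$ contribute
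$$\frac{\lambda\omega|h_1|}{\sqrt n}\big(G(t)+o(1)(1+|t|)\big)$$
to the first coordinate of (12). The other labels on $I_0^\pm$ contribute at most $(\alpha a^2+o(1))|h_0|$ in modulus. Those on $I_4^\pm$ contribute nothing, since $x_i=0$ there.

Where $x_i\neq0$, (13) gives $|m_i|^3\le1/n$. Since $\int X^4=4\alpha$, the cubic term has modulus at most
$$\frac2n\sum_i\big(|h_0|^3x_i^4+|h_1|^3|m_i|^3|x_i|\big)\le(8\alpha+o(1))|h_0|^3+\frac{2|h_1|}n .$$
Divide these bounds by $\lambda\omega|h_1|/\sqrt n$ and use $|h_0|=\omega|t||h_1|/\sqrt n$. This gives (6).

*Proof of (7).* With $z=h_0x+h_1m$, the function $(x,m,y)\mapsto(z_+^3/2-yz_+)m$ has Lipschitz constant $O(\|h\|)$ on the relevant bounded set. By (13) and AS1, its empirical average differs from its graphon integral by $O(\|h\|n^{-1/3})$.

*The Hessian.* Outside finitely many lines,
$$\nabla^2R_n=\frac1n\sum_i\Big(\tfrac32(z_i)_+^2-y_i\mathbf 1\{z_i>0\}\Big)\mathbf v_i\mathbf v_i^{\mathsf T}.$$
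We have $\|\mathbf v_i\|^2\le2\kappa^2$ and $|z_i|\le0.8\kappa$, so the first term has trace norm at most $2\kappa^4$. The first two coefficients in (3) are at most $\kappa^2/100$, so those labels contribute at most $\kappa^4+o(1)$.

On the support of $B$, $\mathbf v_i=(\kappa,0)+o(1)$. By (15), the remaining labels contribute $\operatorname{diag}(\lambda G'(t),0)+o(1)$. Since $|G'|\le1$, the bound follows. ∎

## Appendix C: Proof of Theorem 2

Fix a realization of the graphs for which (2) holds for all large $n$. In case (a), assume also that the curvature bound holds eventually. In case (b), assume that the Hessians converge uniformly. These events have probability one.

*Localization.* Let $Q$ be the Hessian at a strict saddle. Let $E$ be the span of its eigenvectors with negative eigenvalues, and let $-g<0$ be the largest of those eigenvalues. The map $\nabla R$ is a limit of $A$-Lipschitz maps, so $\eta\|Q\|<1$. Thus $I-\eta Q$ expands $E$ by at least $1+\eta g$ and has norm at most 1 on $E^\perp$.

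Choose a closed ball $\mathcal B\subset\Omega$ about the saddle on which $\|\nabla^2R-Q\|\le g/16$. The interiors of countably many such balls cover all strict saddles. It therefore suffices to fix $\mathcal B$ and a time $j$, and to show that the following event is null: the iterates remain in $\Omega$, and lie in $\mathcal B$ from time $j$ on.

For large $k$ and $\mathcal H,\mathcal H'\in\mathcal B$,
$$\|\nabla R_{n_k}(\mathcal H)-\nabla R_{n_k}(\mathcal H')-Q(\mathcal H-\mathcal H')\|\le\frac g8\|\mathcal H-\mathcal H'\|+\Delta_k,\tag{16}$$
where $\Delta_k=2Cn_k^{-1/2}$. In case (b) we may take $\Delta_k=0$.

*The trapped set is thin.* Let $\Sigma_k$ be the closed set of points whose orbit, started at time $k$, stays in $\mathcal B$ forever. In case (c), define it for fixed $U_k,U_{k+1},\dots$.

Take two such orbits. Let $v_i^-$ and $v_i^+$ be the norms of the components of their difference in $E$ and $E^\perp$ at time $i\ge k$, and put $D_i=v_i^--v_i^+$. Additive perturbations cancel in the difference. If $D_i\ge0$, the difference has norm at most $2v_i^-$, so (16) gives
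$$D_{i+1}\ge D_i+\eta gv_i^--2\eta\Big(\frac g4v_i^-+\Delta_i\Big)\ge\Big(1+\frac{\eta g}2\Big)D_i-2\eta\Delta_k .$$
If $D_k>4\Delta_k/g$, then $D_i\to\infty$, which is impossible in $\mathcal B$. Hence every slice of $\Sigma_k$ parallel to $E$ has diameter at most $4\Delta_k/g$. By Fubini's theorem,
$$\operatorname{vol}\Sigma_k\le C'\Delta_k.\tag{17}$$

*Cases (a) and (b).* By AS5, the map $\Gamma_n=\mathrm{id}-\eta\nabla R_n$ is bi-Lipschitz on $\Omega$, with Jacobian determinant at least $(1-\eta A)^P$ almost everywhere. Let $\mathcal S$ be the set of initial points that produce the event under study. For $k\ge j$, the first $k$ steps map $\mathcal S$ injectively into $\Sigma_k$. In case (b), $\Sigma_k$ is null for large $k$, and therefore so is $\mathcal S$.

In case (a), let $\chi_1,\dots,\chi_P$ be the eigenvalues of $\nabla^2R_n$. For large $n$, almost everywhere,
$$\det D\Gamma_n=\prod_i(1-\eta\chi_i)\ge1-\eta\sum_i|\chi_i|\ge1-\eta\Lambda.$$
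Only finitely many steps use smaller $n$. The area formula and (17) give
$$\operatorname{vol}\mathcal S\le C''n_k^{-1/2}(1-\eta\Lambda)^{-k}$$
for all large $k$. The right side tends to zero along a subsequence.

*Case (c).* Neither $\mathcal H_k$ nor $\Sigma_{k+1}$ depends on $U_k$. Given all other randomness, $\mathcal H_{k+1}$ is uniform in a ball of radius $s_k$. By the bound on slices, it lies in $\Sigma_{k+1}$ with probability $O(\Delta_k/s_k)$. The event under study forces $\mathcal H_{k+1}\in\Sigma_{k+1}$ for every $k\ge j$, and $\Delta_k/s_k\to0$ along a subsequence. ∎

## Appendix D: Proof of Theorem 4

Keep $\mathbf W$, $X$, $B$ and $\ell$ from Section III-B, with $\delta=1/16$ and $\kappa=10^{-5}$. Let $\rho(z)=z_+$, $\zeta=10^{-4}$ and
$$Y=c_2\kappa(b_0^+-b_0^-)+\frac{c_2\mu}4(b_4^+-b_4^-)+\zeta B .$$
AS1, AS2 and AS4 hold as in Remark 1. Using $z_+-(-z)_+=z$, we get
$$R(h)=\min R+2c_2\kappa^2\Big(h_0-\frac14\Big)^2+\frac{c_2\mu^2}2\Big(h_1-\frac14\Big)^2.$$
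Backpropagation returns
$$\mathbf g_n(h)=\frac1n\sum_i\big((z_i)_+-y_i\rho'(z_i)\big)\mathbf v_i,\qquad \|\mathbf g_n\|\le1.$$
Almost surely and uniformly on $\Omega'=[-0.4,0.4]\times[0.2,0.3]$, its coordinates satisfy
$$g_{n,1}=\partial_1R+o(1),\qquad g_{n,0}=\partial_0R+\frac{\zeta\kappa}2G'(t)+o(1),\tag{18}$$
where the second identity is for $h_0\neq0$. Indeed, the terms $(z_i)_+\mathbf v_i$ converge by (13). On $I_0^\pm$ the features are exact. On the supports of $b_4^\pm$, (13) shows that $z_i$ eventually has its graphon sign. Finally, (13) and (15) give the contribution of $\zeta B$.

Set $c=\min\{\omega/5,\zeta\kappa/4\}$. Take $n_0$ so large that, with probability at least $1-\xi$, the errors in (18) are as small as needed below for all $n\ge n_0$.

*Drift.* By (18), the interval $[0.2,0.3]$ is invariant for $h_1$. For fixed $\varepsilon>0$, $G'(t)\to0$ uniformly on $h_0\le-\varepsilon$. In that region, for large $n$,
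$$g_{n,0}\le-c_2\kappa^2/2.\tag{19}$$
With $\varepsilon=0.1$, this keeps $h_{0,k}\ge-0.4$.

*Barrier.* Let $\omega_k=\omega/(5\sqrt{n_k})$. We show by induction that $h_{0,k}\le\omega_k$. If $h_{0,k}\le0$, then $h_{0,k+1}\le\eta_k\le\omega_{k+1}$ by (11).

If $0<h_{0,k}\le\omega_k$, then $t_k\in(0,1]$ and $G'(t_k)\ge7/8$. Since $|\partial_0R|\le\zeta\kappa/16$ on $\Omega'$, (18) gives $g_{n_k,0}\ge\zeta\kappa/4$. By (11),
$$h_{0,k+1}\le\omega_k-\eta_k\zeta\kappa/4\le\omega_{k+1}.$$

*Limit.* The iterates therefore remain in $\Omega'$, and $\limsup_kh_{0,k}\le0$. Since $\eta_k\to0$ and $\sum_k\eta_k=\infty$, (19) gives $\liminf_kh_{0,k}\ge-\varepsilon$ for every $\varepsilon>0$. The second coordinate follows gradient descent on a strongly convex quadratic with vanishing errors, so $h_{1,k}\to1/4$. The limit is $(0,1/4)$, where $\partial_0R=-c_2\kappa^2\ne0$. ∎

## References

[1] J. Cerviño, L. Ruiz and A. Ribeiro, "Learning by transference: Training graph neural networks on growing graphs," arXiv:2106.03693.

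[2] L. Ruiz, L. F. O. Chamon and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," *NeurIPS*, 2020.

[3] N. Keriven, A. Bietti and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," *NeurIPS*, 2020.

[4] Y. Alimohammadi, L. Ruiz and A. Saberi, "A local graph limits perspective on sampling-based GNNs," arXiv:2310.10953.

[5] M. Yan, Z. Wang and S. Tang, "Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence," arXiv:2606.26662.

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

[7] I. Panageas, G. Piliouras and X. Wang, "First-order methods almost always avoid saddle points: The case of vanishing step-sizes," arXiv:1906.07772.

[8] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.

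[9] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, 1990.

[10] H. Schaeffer and S. G. McCalla, "Extending the step-size restriction for gradient descent to avoid strict saddle points," arXiv:1908.01753.

[11] L. Ziyin, B. Li, J. B. Simon and M. Ueda, "SGD can converge to local maxima," *ICLR*, 2022.

[12] C. Jin, L. T. Liu, R. Ge and M. I. Jordan, "On the local minima of the empirical risk," *NeurIPS*, 2018.

[13] J. Bolte and E. Pauwels, "A mathematical model for automatic differentiation in machine learning," *NeurIPS*, 2020.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
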